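# A Short Proof That Late-Interaction Retrieval Reproduces Sparse Inner Products

Claude

*Autonomous unpublished manuscript*

## Abstract

Late-interaction retrieval models score documents with the MaxSim similarity. Killingback, Ingale, Zamani, and Musco proved that MaxSim reproduces the inner product of non-negative $k$-sparse vectors, even in countably infinite dimension, with $k$ query embeddings and $k+1$ document embeddings in $\mathbb{R}^3$. Their proof builds a polynomial for each document weight, chooses a penalty constant that exceeds the weight, and treats present and absent coordinates separately. We prove the same theorem in a few lines by multiplying each coordinate by a fixed vector. The argument needs no auxiliary lemma, no penalty constant, and no separate case for absent coordinates. It also gives their results on Signed MaxSim and weighted OR clauses. For the latter, an explicit formula replaces a limit argument.

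## 1 Introduction

A neural retriever can represent a text by one vector or by a set of vectors. Models of the first kind compare a query with a document by an inner product. Models of the second kind, such as ColBERT [1], let every query embedding choose its best document embedding and add the resulting scores.

**Definition 1.1 (MaxSim Similarity).** For finite sets $\mathcal U,\mathcal V\subset\mathbb R^M$ with $\mathcal V\neq\emptyset$, let
$$S(\mathcal U,\mathcal V)=\sum_{\mathbf m\in\mathcal U}\max_{\mathbf t\in\mathcal V}\langle \mathbf m,\mathbf t\rangle .$$

The main theorem of Killingback et al. [2] says that the second kind of model can simulate the first on non-negative vectors, in space proportional to their sparsity. We derive it from one observation: for integers $i$ and $j$, the number $1-(i-j)^2$ equals $1$ if $i=j$ and is at most $0$ otherwise. Our findings are as follows.

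**1. A Direct Proof.** Multiplication by non-negative weights preserves this sign pattern, so the weights play no part in choosing the geometry. This includes the weight zero, and so one computation covers every coordinate. The signed version of the theorem follows at once.

**2. The Sign Pattern Is Necessary.** Every encoding that satisfies the theorem contains vectors with this sign pattern. Such vectors need three dimensions once there are five coordinates.

**3. Explicit Logical Evaluation.** The same quadratic gives a closed formula for the query embedding of a weighted OR clause.

Section 2 discusses earlier work. Section 3.1 contains the entire proof of the main theorem and relies on no outside result. Section 3.2 treats signed vectors, and Sections 4 and 5 give the second and third findings.

## 2 Related Work

We review results on the capacity of late interaction, and then the matrix constructions behind our proof.

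### 2.1 Late-Interaction Retrieval Models

The closest work is that of Killingback et al. [2], which contains the only earlier proof of Theorem 3.1 that we know. The statements of Theorems 3.1, 3.2, and 5.1 below are theirs. So are the query embedding $(1,i,i^2)$, the use of a downward parabola to select an index, and the use of a zero vector to discard mismatches. Our contribution is a document encoding that is linear in each weight, together with the shorter arguments it allows.

Other work studies the reverse simulation. Jayaram [3] and Jayaram et al. [4] bound from below the dimension that single vectors need to approximate MaxSim scores. Agarwal et al. [5] prove a separation when only the ranking must be preserved.

### 2.2 Low-Rank Representations of Sparse Matrices

Alon et al. [6] realized sign patterns by evaluating low-degree polynomials, and Chanpuriya et al. [7] applied this method to sparse graphs. It is well known that the signed identity matrix has sign rank at most three [8], and testing equality by thresholding $(i-j)^2$ is folklore. Saul [9] showed that every finite identity matrix is the entrywise positive part of a matrix of rank at most three. The construction, as presented by Saul et al. [10], uses $n$ equally spaced points on a circle and so depends on $n$. The matrix $1-(i-j)^2$ serves the same purpose for all integers at once, and we claim no novelty for it. The planar obstruction in Section 4 appears in Hare and Song [11].

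## 3 Exact Inner Products from Late Interaction

We prove the main theorem first and then allow negative entries.

### 3.1 Non-Negative Inner Products with MaxSim

Coordinates are indexed by $\{1,\dots,n\}$, or by $\mathbb N$ when $n$ is countably infinite. We set $x_j=0$ at every other integer $j$.

**Definition 3.1 (Support and Sparsity).** Write $\operatorname{supp}(\mathbf x)=\{i: x_i\ne0\}$. We call $\mathbf x$ *$k$-sparse* if this set has at most $k$ elements.

**Theorem 3.1** ([2, Theorem 3.1])**.** Let $n$ be finite or countably infinite, and let $\mathbf u,\mathbf v\in\mathbb R^n_{\ge0}$ be $k_u$-sparse and $k_v$-sparse, respectively. There are sets $\mathcal U,\mathcal V\subset\mathbb R^3$ with $|\mathcal U|=k_u$ and $|\mathcal V|=k_v+1$ such that
$$S(\mathcal U,\mathcal V)=\langle\mathbf u,\mathbf v\rangle .$$
The set $\mathcal U$ is built from the query alone, and $\mathcal V$ from the document alone.

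*Proof.* Take
$$\mathcal U=\{u_i\,(1,\ i,\ i^2) : i\in\operatorname{supp}(\mathbf u)\},\qquad \mathcal V=\{v_j\,(1-j^2,\ 2j,\ -1): j\in\mathbb Z\}.$$
In each set, different indices scale non-parallel vectors, and all zero coordinates of $\mathbf v$ give the one vector $\mathbf 0$. Hence $|\mathcal U|=|\operatorname{supp}(\mathbf u)|$ and $|\mathcal V|=|\operatorname{supp}(\mathbf v)|+1$. Moreover,
$$S(\mathcal U,\mathcal V)=\sum_{i\in\operatorname{supp}(\mathbf u)}\ \max_{j\in\mathbb Z}\ u_iv_j\bigl(1-(i-j)^2\bigr)=\sum_i u_iv_i, \tag{1}$$
because the term $j=i$ equals $u_iv_i\ge0$ and every other term is at most $0$.

If $k_u$ or $k_v$ exceeds the size of the support, fill up $\mathcal U$ with vectors $(0,0,r)$ and $\mathcal V$ with vectors $(-r,0,0)$, for $r=1,2,\dots$. These are not already in their sets, and every query–document inner product involving them is at most $0$. Since $\mathbf 0\in\mathcal V$, the score is unchanged. ∎

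**Comparison with the original proof.** The proof in [2] takes $k_u$ and $k_v$ to be the exact support sizes, so our first paragraph replaces all of it, including its Polynomial Construction lemma.

That lemma encodes a weight $w$ at index $j$ by the coefficients of $w-C(x-j)^2$. It requires $C>w$, in order to make every mismatch strictly negative. Under this rule a zero weight would cost a nonzero embedding. The zero coordinates must therefore be removed, a zero vector added in their place, and the maximum analyzed in two cases.

Strict negativity is not needed. Our encoding corresponds to the value $C=w$, which the lemma excludes. At this value the weight factors out, and the extra document vector is simply the encoding of the zero coordinates. The index $j=i$ then attains the maximum whether or not the document contains it.

### 3.2 Extension to Real-Valued Inner Products

To handle negative entries, Killingback et al. attach a sign to each embedding and apply the signs after maximizing.

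**Definition 3.2 (Signed MaxSim Similarity [2]).** Let $\mathcal U_s,\mathcal V_s\subset\mathbb R^M\times\{-1,1\}$ be finite, with $\mathcal V_s\ne\emptyset$. For each $(\mathbf m,s)\in\mathcal U_s$, choose $(\mathbf t,s')\in\mathcal V_s$ maximizing $\langle\mathbf m,\mathbf t\rangle$. Then $S_\pm(\mathcal U_s,\mathcal V_s)$ is the sum of the numbers $ss'\langle\mathbf m,\mathbf t\rangle$.

**Theorem 3.2** ([2, Theorem 3.3])**.** Let $\mathbf u,\mathbf v\in\mathbb R^n$ be $k_u$-sparse and $k_v$-sparse. There are independently built sets $\mathcal U_s,\mathcal V_s\subset\mathbb R^3\times\{-1,1\}$, of sizes $k_u$ and $k_v+1$, such that $S_\pm(\mathcal U_s,\mathcal V_s)=\langle\mathbf u,\mathbf v\rangle$, however ties are broken.

*Proof.* Encode the entrywise absolute values as in Theorem 3.1. Give the sign $-1$ to embeddings of negative coordinates and $+1$ to all others. By the computation in (1), the maximum for query index $i$ is $|u_iv_i|$. If it is positive, only $j=i$ attains it, and the two signs turn it into $u_iv_i$. If it is zero, the contribution is $0=u_iv_i$ for any signs. Query vectors added as padding contribute $0$. ∎

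## 4 The Necessity of Three Dimensions

The proof of Theorem 3.1 uses only a sign pattern. We now show that any other construction must contain the same pattern, even if it encodes only the standard basis vectors.

**Theorem 4.1 (Necessity of the Sign Pattern).** Suppose that vectors $\mathbf a_i\in\mathbb R^M$ and finite nonempty sets $\mathcal V_j\subset\mathbb R^M$ satisfy $S(\{\mathbf a_i\},\mathcal V_j)=\langle\mathbf e_i,\mathbf e_j\rangle$ for all standard basis vectors $\mathbf e_i,\mathbf e_j$ of $\mathbb R^n$. Then there are $\mathbf b_j\in\mathcal V_j$ with
$$\langle\mathbf a_j,\mathbf b_j\rangle=1,\qquad \langle\mathbf a_i,\mathbf b_j\rangle\le0\quad(i\ne j). \tag{2}$$
If $n\ge5$, then $M\ge3$.

*Proof.* Choose $\mathbf b_j\in\mathcal V_j$ to maximize the inner product with $\mathbf a_j$. This gives (2), which also shows that every $\mathbf a_j$ is nonzero.

Suppose that $n\ge 5$ and $M\le2$. Order five of the $\mathbf a_i$ cyclically by direction in the plane. The five sums of two consecutive angular gaps total $4\pi$, so one of them is less than $\pi$. Some $\mathbf a_j$ is therefore a non-negative combination of its two neighbors. Taking the inner product with $\mathbf b_j$ gives $1\le0$, a contradiction. ∎

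## 5 Logical Expressions from Late Interaction

Killingback et al. also show that one query embedding can evaluate a weighted OR. Their proof subtracts a large multiple of a squared polynomial from an interpolant, and uses a limit at infinity to show that a large enough multiple exists. The quadratic in (1) removes this step.

We write their key–weight lists as sparse vectors, treating a key of weight zero as absent.

**Definition 5.1 (Weighted Max-OR [2]).** For a query group $\mathbf w$ and a document $\mathbf v$, both non-negative and finitely supported, let $\operatorname{MaxOR}(\mathbf w,\mathbf v)=\max_{j\in\mathbb Z}w_jv_j$.

**Theorem 5.1** ([2, Theorem 5.1])**.** Fix $m\ge1$. Let $Q$ be a finite set of $m$-sparse query groups, and let $\mathbf v$ be a document. There are independently built sets $\mathcal Q,\mathcal D\subset\mathbb R^{2m+1}$, of sizes $|Q|$ and $|\operatorname{supp}(\mathbf v)|+1$, such that
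$$S(\mathcal Q,\mathcal D)=\sum_{\mathbf w\in Q}\operatorname{MaxOR}(\mathbf w,\mathbf v).$$

The idea is to multiply our quadratic by squared Lagrange basis polynomials, a device familiar from Hermite interpolation.

*Proof.* For $\mathbf w\in Q$ with support $K$, define
$$p_{\mathbf w}(x)=\sum_{d\in K}w_d\,\bigl(1-(x-d)^2\bigr)\prod_{e\in K\setminus\{d\}}\Bigl(\frac{x-e}{d-e}\Bigr)^2 .$$
This polynomial has degree at most $2m$. At $j\in K$, only the summand $d=j$ survives, and it equals $w_j$. At any other integer, every summand is at most $0$. Thus $\max\{0,p_{\mathbf w}(j)\}=w_j$ for all $j\in\mathbb Z$. In particular, different groups have different polynomials.

Let $\mathcal Q$ consist of the coefficient vectors of these polynomials, and let $\mathcal D=\{v_j(1,j,\dots,j^{2m}):j\in\mathbb Z\}$. Both sets have the stated sizes. Since some $v_j$ is zero, the group $\mathbf w$ contributes
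$$\max_{j}\,v_j\,p_{\mathbf w}(j)=\max_j\,v_j\max\{0,p_{\mathbf w}(j)\}=\operatorname{MaxOR}(\mathbf w,\mathbf v).$$
Summing over $Q$ completes the proof. ∎

When all weights are $0$ or $1$, the score counts the OR clauses that the document satisfies. A document that satisfies a positive CNF query therefore ranks strictly above one that does not, which is the rank equivalence of [2, Theorem 5.2].

## 6 Conclusion

MaxSim reproduces non-negative sparse inner products because $1-(i-j)^2$ is an inner product in $\mathbb R^3$ that is positive only when $i=j$. Scaling its two factors by the query and document weights proves the theorem of Killingback et al. with the same dimension, the same numbers of embeddings, and independent encoders. The dimension cannot be lowered in general, and the same quadratic yields their signed and logical constructions.
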